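\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\dhat}{\widehat d}
\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal A}
\newcommand{\calP}{\mathcal P}
\DeclareMathOperator{\MST}{MST}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}

\title{Recovering an Arbitrary Metric under Semi-Random Corruptions,\\ up to Nearest-Neighbor Radii}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
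An unknown metric $d$ on $n$ points is observed after each pair has been corrupted independently with constant probability $p$. The corrupted values are chosen by an adversary who sees the metric and the whole corrupted set. Anand, Gupta, Jayaram, Lee, and Vakilian showed that such data suffices to approximate the minimum spanning tree. We show that it suffices to recover the metric itself, and we determine how accurately.

Let $\rho_k(u)$ be the radius of the smallest ball around $u$ that contains $k$ points. We prove the following, where the algorithms work for every metric, have $k=O(\log n)$, and take time $n^{O(\log n)}$.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item If corruptions only decrease distances, or only increase them, and $p<1$, then \emph{every} distance $d(u,v)$ can be recovered up to additive error $O(1)\cdot\min\{\rho_k(u),\rho_k(v)\}$.
\item For general corruptions with $p<1/2$, the same holds with a factor $O(\log n)$. On average over the points, the factor is again $O(1)$.
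\item The factor $\log n$ for general corruptions is necessary for every $0<p<1/2$, even when $k=n^{0.99}$.
\end{enumerate}
Polynomial time suffices for $k=O(\sqrt{n\log n})$, and for $k=O(\log n)$ in bounded doubling dimension. When distances may decrease, $k=\Omega(\log n)$ is necessary, and reaching $k=n^{1/2-\Omega(1)}$ is as hard as finding a planted clique of that size in $G(n,p)$. Running ordinary algorithms on the recovered metric gives guarantees for spanning trees, tours, clustering with large clusters, and near neighbors.
\end{abstract}

\section{Introduction.}

We consider the semi-random corruption model of Bateni, Dharangutte, Jayaram, and Wang~\cite{BDJW}. A metric $(X,d)$ on $n$ points is fixed, and each pair of points is marked as corrupted independently with probability $p$. An adversary then inspects the metric and all the marks, and overwrites the distances of the marked pairs. In the \emph{increase-only} and \emph{decrease-only} models it may move distances in one direction. In the \emph{general} model it may write anything. The algorithm receives the resulting table $\dhat$ and nothing else. The table stands for a cheap similarity model that is usually right and sometimes badly wrong.

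Work in this model has proceeded one objective at a time. The clustering algorithms supplement $\dhat$ with queries to the true metric, and on worst-case inputs they must~\cite{BDJW}. For the minimum spanning tree (MST), Anand, Gupta, Jayaram, Lee, and Vakilian~\cite{AGJLV} showed that $\dhat$ alone is enough. They gave inefficient $O(\log n)$-approximations for decrease-only corruptions, and for general corruptions with $p<1/4$. They also gave a quasi-polynomial $O(\log^4 n)$-approximation for decrease-only corruptions with $p\le 0.1$.

These algorithms may misplace $O(\log n)$ points of a cluster, and the analysis charges the damage to the total cost of the tree. They make no promise about any particular point or distance. This leaves a more basic question, whose answer would serve many objectives at once.
\begin{center}
\emph{How much of the metric itself can be recovered from the corrupted distances?}
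\end{center}

\subsection{Our Results.}

The answer depends on the density of the data around each point. Write $B(u,r)$ for the closed ball in the true metric, and let
\[
\rho_k(u):=\min\{r: |B(u,r)|\ge k\}.
\]
Throughout, $p$ is a known constant. Hidden constants, including the exponents of running times, may depend on $p$. Our algorithms are deterministic.

\textbf{Every distance.} Our first theorem recovers each distance, however long, up to the nearest-neighbor radius of its denser endpoint. No point is treated as an outlier.

\begin{theorem}[Recovering every distance]\label{thm:every}
Let $\alpha=O(1)$ in the decrease-only model with $p<1$, and let $\alpha=O(\log n)$ in the general model with $p<1/2$. From $\dhat$ one can compute a metric $d^+$ such that, with high probability,
\[
d(u,v)\le d^+(u,v)\le d(u,v)+\alpha\cdot\min\{\rho_k(u),\rho_k(v)\}\qquad\text{for all }u,v\in X.
\]
This holds in each of the following settings:
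\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(i)] $k=O(\log n)$, in time $n^{O(\log n)}$;
\item[(ii)] $k=O(\sqrt n)$, in polynomial time;
\item[(iii)] $k=O(\log n)$, in polynomial time, if the doubling dimension of $d$ is at most a known constant.
\end{enumerate}
In the increase-only model with $p<1$, it holds with $\alpha=2$ and $k=O(\log n)$ in polynomial time.
\end{theorem}

The range $p<1/2$ cannot be enlarged. For $p\ge1/2$, a general adversary can make $\dhat$ independent of a hidden partition into two clusters of diameter zero~\cite{AGJLV}.

\textbf{The average point.} In the general model, the adversary cannot impose the logarithmic factor on many points at once.

\begin{theorem}[Constant loss on average]\label{thm:avg}
In the general model with $p<1/2$, one can compute a metric $\delta$ such that, with high probability, there is a function $\err:X\to\mathbb R_{\ge0}$ with
\begin{equation}\label{eq:avg}
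|\delta(u,v)-d(u,v)|\le \err(u)+\err(v)\ \text{ for all }u,v,
\qquad \sum_{u}\err(u)\le O(1)\sum_u\rho_k(u).
\end{equation}
Moreover, $|\delta(u,v)-d(u,v)|\le O(\log n)\min\{\rho_k(u),\rho_k(v)\}$ for all $u,v$. The three settings of Theorem~\ref{thm:every} apply, with $k=O(\sqrt{n\log n})$ in (ii).
\end{theorem}

\textbf{Lower bounds.} One might expect the factor $\log n$ to disappear once neighborhoods are large enough to outvote the corruptions. It does not.

\begin{theorem}[The logarithm is necessary]\label{thm:log}
Fix $0<p<1/2$ and $0<\gamma<1$, and let $k=\lceil n^{1-\gamma}\rceil$. For every randomized algorithm and all large $n$, there are a metric and a general adversary with the following properties. Distinct points are at distance at least $1$, every point has $\rho_k\le2$, and with probability at least $1/3$ the algorithm misestimates some distance by $\Omega(\log n)$.

Likewise, if the algorithm must name for each point $u$ some other point, then on such an instance, with probability at least $1/3$, some $u$ receives a point at distance $\Omega(\log n)$.
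\end{theorem}

Thus decrease-only and general corruptions, which have the same optimal ratio for the MST, differ by a factor $\Theta(\log n)$ for recovering distances. The next theorem concerns the value of $k$ and the running time.

\begin{theorem}[Limits on the resolution]\label{thm:res}
Consider the decrease-only or the general model with $0<p<1$, and let $k_0=\lfloor\log_{1/p}n\rfloor$.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(a)] Suppose that on every instance an algorithm underestimates some distance with probability at most $n^{-3}$. Then on \emph{every} instance, with probability at least $1-1/n$, its estimate for each pair $u\ne v$ is at least $\max\{d(u,v),\rho_{k_0}(u),\rho_{k_0}(v)\}$.
\item[(b)] Suppose that on every instance, with probability at least $1/2$, an algorithm estimates all distances within $\alpha\min\{\rho_k(u),\rho_k(v)\}$, for some finite $\alpha=\alpha(n)$. Then $k>k_0$ for large $n$. Also, with polynomial extra time, the algorithm finds a $k$-clique with probability at least $1/2$ when one is planted in $G(n,p)$.
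\end{enumerate}
\end{theorem}

The maximum in (a) is the \emph{mutual reachability distance} of density-based clustering~\cite{CMS}. So in the decrease-only model this distance is, on every instance, the best reliable upper estimate of $d$, up to constant factors in its value and in $k$.

It is widely conjectured that finding a planted clique of size $n^{1/2-\Omega(1)}$ in $G(n,p)$ takes time $n^{\Omega(\log n)}$. If so, (b) shows that the running time in (i) and the exponent $1/2$ in (ii) are both optimal.

\textbf{Optimization.} The recovered metric can be handed to algorithms designed for exact distances.

\begin{corollary}[Applications]\label{cor:apps}
Consider one-sided corruptions with $p<1$ or general corruptions with $p<1/2$. Take $k$ and the recovery time from any of the three settings of Theorem~\ref{thm:avg}. With high probability, one obtains from $\dhat$ alone:
\begin{enumerate}
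\setlength{\itemsep}{0pt}
\item[(a)] a spanning tree and a traveling salesman tour of true cost $O(k)\cdot\MST(X)$;
\item[(b)] an $O(\beta)$-approximate partition for the median objective over any fixed family of allowed partitions, given a $\beta$-approximation algorithm for exact metrics, provided that some optimal partition has all clusters of size at least $2k$;
\item[(c)] for every point $u$, another point within distance $O(\log n)\rho_k(u)$, or within $O(\rho_k(u))$ for one-sided corruptions.
\end{enumerate}
\end{corollary}

Part (a) contains both logarithmic approximations of~\cite{AGJLV}. They now hold with high probability, in quasi-polynomial time, and up to $p<1/2$. In doubling metrics they take polynomial time.

\begin{table}[t]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Corruption model}&\textbf{Every distance}&\textbf{On average}&\textbf{Lower bounds}\\
\midrule
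Increase-only, $p<1$&$2$&$O(1)$&---\\
Decrease-only, $0<p<1$&$O(1)$&$O(1)$&$k=\Omega(\log n)$\\
General, $0<p<1/2$&$O(\log n)$&$O(1)$&$k=\Omega(\log n)$, $\alpha=\Omega(\log n)$\\
General, $p\ge1/2$&---&---&no recovery~\cite{AGJLV}\\
\bottomrule
\end{tabular}
\caption{Additive error in units of $\rho_k$, for $k=O(\log n)$.}
\end{table}

\textbf{Paper Outline.} Section~\ref{sec:overview} explains the ideas and fixes conventions. Section~\ref{sec:anchors} proves the key lemma. Section~\ref{sec:recover} derives the recovery theorems and their applications, using polynomial-time constructions given in Section~\ref{sec:efficient}. Section~\ref{sec:lower} contains the lower bounds.

\subsection{Related Work.}

Clustering with corrupted distances and a few exact queries is studied in~\cite{BDJW,PBJ,FJV}. Estimating a distance by a median over a small ball is due to Bateni et al.~\cite{BDJW}. Anand et al.~\cite{AGJLV} enumerate seed sets of logarithmic size and show that each has a tight core and misleads only $O(\log n)$ points. Friggstad, Jamshidian, and Vakilian~\cite{FJV} prove a similar uniform bound. Our anchors are a two-sided version of these seeds. The new step is to bound \emph{how far} the misled points are moved.

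Distances can be denoised under independent noise on manifolds~\cite{FILN,FMR} and in metric measure spaces with a lower bound on the mass of balls~\cite{HJM}. The closest of these works is by Huang, Jiradilok, and Mossel~\cite{HJM}, who find tight clusters by exhaustive search and then test fresh points against them. Our adversary leaves no fresh points, since it knows the corrupted pairs at $u$ when it writes all the other entries. The proof of Theorem~\ref{thm:log} exploits exactly this. Metric repair~\cite{GJ} seeks a metric that differs from the input in few entries, rather than one close to a hidden truth. Our semidefinite program follows the use of spectral bounds against semi-random adversaries in~\cite{FK,MS}.

\section{Technical Overview.}\label{sec:overview}

\subsection{Measuring Distances from an Anchor (Section~\ref{sec:anchors}).}

Suppose we knew a true ball $B(c,r)$ containing $C\log n$ points, for a large constant $C$. The median observed distance from $x$ to this ball would be $d(x,c)\pm r$ for every $x$, because there are only $n^2$ balls and they are fixed before the corruptions are drawn. What we can find is an \emph{anchor}, a set of $O(\log n)$ points that mostly lie in a small ball. The adversary influences which anchor we find, and can arrange for all its pairs with some point $x$ to be corrupted. The median for $x$ is then arbitrary.

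The remedy is to consult larger sets. The anchor's medians are right for all but $O(\log n)$ points, so they define approximate balls $Y_1\subseteq Y_2\subseteq\cdots$ whose radii grow in steps of $O(r)$. Apart from the exceptions, these interlace with true balls: $D_j\subseteq Y_j\subseteq D_{j+1}$. If $Y_j$ fills almost all of $D_{j+1}$, its medians mislead nobody. To mislead $t$ points, it must be an $e^{-\Omega(t)}$ fraction of $D_{j+1}$.

As in region growing~\cite{LR}, the ratios $|D_{j+1}|/|D_j|$ multiply to at most $n$. Hence there are only $O(\log n)$ wrong medians \emph{in total, over all points and all $j$}. A voting version of Lepski's rule~\cite{Lepski} then gives error $O((b+1)r)$ to a point with $b$ wrong medians.

\subsection{From Anchors to a Metric (Sections~\ref{sec:recover} and~\ref{sec:efficient}).}

Routing each pair through its best anchor gives Theorem~\ref{thm:every}. For Theorem~\ref{thm:avg}, the difficulty is that different anchors mislead different points. A linear program finds a single metric that respects the error budget of every anchor. Each region can then be analyzed using just one anchor. For polynomial time, we find anchors one by one and delete the points near them. The same budget prevents a cluster from being used up by distant anchors.

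\subsection{The Lower Bound (Section~\ref{sec:lower}).}

The argument above loses $\log n$ only when balls grow exponentially, and then the loss is real. We arrange the points in $\Theta(\log n)$ layers along a line, with sizes decaying geometrically away from the middle. A point $u$ sits at one end. Slack in the distances lets the adversary shift any point by one layer undetected. On the side opposite $u$, it shifts outward some points whose pairs with $u$ are corrupted. They form a majority of the smaller layer they join, and they all report that $u$ is at their end. The data then looks the same from both ends.

\subsection{Preliminaries.}

As in~\cite{AGJLV}, distinct points may be at distance zero. The corrupted set $S$ is distributed as $G(n,p)$. The table $\dhat$ is symmetric, vanishes on the diagonal, and agrees with $d$ outside $S$. We replace negative entries by zero. An \emph{instance} is a metric together with an adversary, which may be randomized. We assume that $n$ is large, and \emph{with high probability} means with probability at least $1-n^{-10}$. Running times also depend polynomially on the bit length of $\dhat$. Outside the high-probability event, an algorithm may be stopped at its time bound with any output.

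\section{Anchors and the Error-Budget Lemma.}\label{sec:anchors}

Here and in Section~\ref{sec:efficient}, the model is general or decrease-only. Put $\eps=(1-2p)/6$ in the first case and $\eps=(1-p)/6$ in the second, and let
\[
\theta=p+3\eps,\qquad h=\lceil 8\eps^{-2}\ln n\rceil,\qquad s=\lceil 6h/\eps\rceil.
\]
Let $\med(x,Y)$ be the $\lceil\theta|Y|\rceil$-th smallest of the values $\dhat(x,y)$, $y\in Y$. In the general model $\theta=1/2$, so this is the median. Call $x$ \emph{bad for} $Y$ if $\{x,y\}\in S$ for more than $(p+2\eps)|Y|$ points $y\in Y$.

\begin{lemma}\label{lem:random}
With high probability the following hold.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(a)] For every ball $D$ with $|D|\ge h$, every point has at most $(p+\eps)|D|$ corrupted pairs with $D$.
\item[(b)] For every ball $D$ and every $Y\subseteq D$ with $|Y|\ge h$, at most $\eps^{-2}\ln(e|D|/|Y|)$ points are bad for $Y$. In particular, taking $D=X$, at most $h$ points are bad for any set of size at least $h$.
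\item[(c)] Viewing $S$ as an adjacency matrix, $\|S-pJ\|\le C_1\sqrt n$, where $J$ is the all-ones matrix and $C_1$ is an absolute constant.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $n^2$ balls. By Hoeffding's inequality, (a) fails for a given ball and point with probability at most $e^{-2\eps^2h}\le n^{-16}$.

For (b), fix $D$ and a size $m$ with $h\le m\le|D|$, and let $t=\lceil\eps^{-2}\ln(e|D|/m)\rceil$. Fix $Y\subseteq D$ of size $m$ and $T\subseteq X$ of size $t$. If all of $T$ is bad for $Y$, then more than $(p+2\eps)tm$ ordered pairs in $T\times Y$ are corrupted. This count has mean at most $ptm$. It is a sum of independent indicators with coefficients in $\{1,2\}$, whose squares sum to at most $2tm$. Hoeffding's inequality bounds the probability by $e^{-4\eps^2tm}$. There are at most $(e|D|/m)^m\le e^{\eps^2tm}$ choices of $Y$ and $n^t$ choices of $T$. The total is at most $n^te^{-3\eps^2th}\le n^{-23}$. Now sum over the at most $n^3$ pairs $(D,m)$.

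For (c), a symmetric matrix with independent centered entries in $[-1,1]$ on and above the diagonal has norm $O(\sqrt n)$ with probability at least $1-4e^{-n}$~\cite[Corollary 4.4.8]{Ver}. Apply this to $S-p(J-I)$.
\end{proof}

We assume this event in all our upper bounds. The remaining arguments are deterministic, so they apply to sets chosen after seeing $\dhat$.

\begin{lemma}[Voting]\label{lem:vote}
Let $Y'\subseteq Y\cap B(c,R)$ and $|Y\setminus Y'|<\eps|Y|$. If $x$ is not bad for $Y'$, then $|\med(x,Y)-d(x,c)|\le R$.
\end{lemma}

\begin{proof}
The value $\dhat(x,y)$ is within $R$ of $d(x,c)$ unless $y\notin Y'$ or the pair is corrupted. So fewer than $\theta|Y|$ values are too small. Also, fewer than $(1-\theta)|Y|$ are too large. In the general model this is because $\theta=1-\theta$. In the decrease-only model, only points $y\notin Y'$ give values that are too large, and $1-\theta=3\eps$.
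\end{proof}

\begin{definition}[Anchor]
An \emph{anchor} is a set $A$ of $s$ points. Its \emph{width} $r(A)$ is the least $r\ge0$ such that, for every $Q\subseteq A$ with $|Q|\ge h$, all but at most $h$ points $x\in A$ satisfy $\med(x,Q)\le r$. We write $f_A(x)=\med(x,A)$.
\end{definition}

The width is an entry of $\dhat$. It is computable in polynomial time, since $2^s=n^{O(1)}$.

\begin{lemma}\label{lem:anchor}
Every anchor $A$ satisfies $r(A)\le\diam(A)$. It has a \emph{center} $c_A\in A$ and an \emph{exceptional set} $E_A$ of at most $h$ points such that
\[
|A\setminus B(c_A,2r(A))|\le2h,\qquad |f_A(x)-d(x,c_A)|\le2r(A)\ \text{ for all }x\notin E_A.
\]
\end{lemma}

\begin{proof}
Let $Q\subseteq A$ have size at least $h$. If $x\in A$ is not bad for $Q$, then Lemma~\ref{lem:vote} with $c=x$ gives $\med(x,Q)\le\diam(A)$. Hence $r:=r(A)\le\diam(A)$.

All but $2h$ points $x\in A$ are not bad for $Q$ and have $\med(x,Q)\le r$. Each such point satisfies $|Q\cap B(x,r)|\ge(\theta-p-2\eps)|Q|=\eps|Q|$. Taking $Q=A$ yields a point $c_A$ with $|A\cap B(c_A,r)|\ge\eps s\ge h$. Taking $Q=A\cap B(c_A,r)$ then puts all but $2h$ points of $A$ within $2r$ of $c_A$. Let $E_A$ be the set of points bad for $A\cap B(c_A,2r)$. Since $2h<\eps s$, Lemma~\ref{lem:vote} gives the last claim.
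\end{proof}

Fix $c_A$ and $E_A$ for each anchor. The algorithms know neither. The next lemma replaces $f_A$ by an estimate with no exceptional points. Put $\Lambda=\lceil11\eps^{-3}\ln n\rceil$ in the general model and $\Lambda=0$ in the decrease-only model.

\begin{lemma}[Error-Budget Lemma]\label{lem:budget}
Given an anchor $A$, one can compute in polynomial time a function $g_A:X\to\mathbb R$ for which there are integers $b_A(x)\ge0$ with
\[
|g_A(x)-d(x,c_A)|\le\bigl(12+24\,b_A(x)\bigr)\,r(A)\ \text{ for all }x\in X,
\qquad\sum_{x\in X}b_A(x)\le\Lambda.
\]
\end{lemma}

\begin{proof}
Write $r=r(A)$ and $c=c_A$. For $j\ge1$ define
\[
D_j=B\bigl(c,(4j-2)r\bigr),\qquad Y_j=\{x:f_A(x)\le4jr\},\qquad Y_j'=Y_j\setminus E_A.
\]
The algorithm can compute $Y_j$. By Lemma~\ref{lem:anchor}, $|D_j|\ge s-2h\ge4h/\eps$, and
\begin{equation}\label{eq:sandwich}
D_j\setminus E_A\subseteq Y_j'\subseteq D_{j+1},\qquad |Y_j'|\ge(1-\eps/4)|D_j|>h/\eps.
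\end{equation}

\textbf{Decrease-only corruptions.} Let $g_A(x)$ be the $(h+1)$-st largest value of $\dhat(x,y)$ over $y\in Y_1$. Every $y\in Y_1'$ has $\dhat(x,y)\le d(x,y)\le d(x,c)+6r$, so $g_A(x)\le d(x,c)+6r$. By Lemma~\ref{lem:random}(a), $\dhat(x,y)=d(x,y)$ for at least $5\eps|D_1|-h>h$ points $y\in D_1\setminus E_A$. So $g_A(x)\ge d(x,c)-2r$, and we may take $b_A=0$.

\textbf{General corruptions: counting wrong medians.} Let $t_j$ be the number of points bad for $Y_j'$, and let $\mu_j=|D_{j+1}|/|D_j|\ge1$. We claim that
\begin{equation}\label{eq:growth}
t_j\le11\eps^{-3}\ln\mu_j.
\end{equation}
If $\mu_j\le1+\eps/4$, then \eqref{eq:sandwich} gives $|D_{j+1}|\le(1+\eps)|Y_j'|$. Apply Lemma~\ref{lem:random}(a) to $D_{j+1}$. Every point has at most $(p+\eps)(1+\eps)|Y_j'|\le(p+2\eps)|Y_j'|$ corrupted pairs with $Y_j'$, so $t_j=0$. Otherwise $\ln\mu_j\ge\eps/5$. Since $|D_{j+1}|/|Y_j'|\le2\mu_j$, Lemma~\ref{lem:random}(b) gives
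\[
t_j\le\eps^{-2}(2+\ln\mu_j)\le11\eps^{-3}\ln\mu_j.
\]
This proves \eqref{eq:growth}. The product of the $\mu_j$ is at most $n$, so $\sum_jt_j\le\Lambda$. Let $b_A(x)$ be the number of indices $j$ for which $x$ is bad for $Y_j'$. Then $\sum_xb_A(x)\le\Lambda$.

\textbf{General corruptions: the estimate.} For $1\le j\le2\Lambda+1$, let $I_j$ be the closed interval of radius $6jr$ around $\med(x,Y_j)$. Let $g_A(x)$ be a number that lies in as many of these intervals as possible. If $x$ is not bad for $Y_j'$, then Lemma~\ref{lem:vote} and \eqref{eq:sandwich} give $|\med(x,Y_j)-d(x,c)|\le(4j+2)r\le6jr$. So $d(x,c)$ misses at most $b=b_A(x)$ intervals, and therefore so does $g_A(x)$. Since $b\le\Lambda$, some $I_j$ with $j\le2b+1$ contains both numbers. They differ by at most $12(2b+1)r$.
\end{proof}

\section{Recovering the Metric.}\label{sec:recover}

\begin{definition}[Cover]
A family $\calA$ of anchors is a \emph{$(k,L)$-cover} if every $u\in X$ has an anchor $A\in\calA$ with $r(A)\le4\rho_k(u)$ and $d(u,c_A)\le L\rho_k(u)$. We say that $A$ \emph{serves} $u$.
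\end{definition}

\begin{lemma}[Finding covers]\label{lem:cover}
There is a constant $C_2=C_2(p)$ such that one can compute:
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(i)] an $(s,1)$-cover, in time $n^{O(\log n)}$;
\item[(ii)] a $(k,O(1+\Lambda n/k^2))$-cover for any $C_2\sqrt n\le k\le n$, in polynomial time;
\item[(iii)] an $(O(\log n),64)$-cover in polynomial time, if the doubling dimension is at most a known constant.
\end{enumerate}
\end{lemma}

For (i), take all anchors. By Lemma~\ref{lem:anchor}, the $s$ points nearest to $u$ form an anchor that serves $u$. Parts (ii) and (iii) are proved in Section~\ref{sec:efficient}.

\subsection{Every Distance.}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
Given a $(k,L)$-cover $\calA$, put $K=12+24\Lambda$ and
\[
w(u,v)=\min_{A\in\calA}\bigl(g_A(u)+g_A(v)+2K\,r(A)\bigr).
\]
By Lemma~\ref{lem:budget}, each term is at least $d(u,c_A)+d(c_A,v)\ge d(u,v)$. An anchor serving $u$ gives
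\[
w(u,v)\le d(u,v)+2d(u,c_A)+4K\,r(A)\le d(u,v)+(2L+16K)\rho_k(u),
\]
and the same holds with $\rho_k(v)$. Let $d^+$ be the shortest-path metric of $w$, so that $d\le d^+\le w$. Each cover in Lemma~\ref{lem:cover} has $L=O(1+\Lambda)$, where we take $k=\lceil C_2\sqrt n\rceil$ in (ii). Hence $\alpha=O(1+\Lambda)$, as required.

In the increase-only model, let $d^+$ be the shortest-path metric of $\dhat$. Then $d^+\ge d$. We use two-edge detours as in~\cite{AGJLV}. Fix $u\ne v$. Except with probability $(1-(1-p)^2)^{k-2}$, some $x\in B(u,\rho_k(u))\setminus\{u,v\}$ has uncorrupted pairs with both $u$ and $v$. In that case $d^+(u,v)\le d(u,v)+2\rho_k(u)$. For a suitable $k=O(\log n)$, a union bound over ordered pairs finishes the proof.
\end{proof}

\subsection{Constant Loss on Average.}

Compute a $(k,O(1))$-cover $\calA$ with $k\ge s$ by Lemma~\ref{lem:cover}, taking $k=\Theta(\sqrt{n\log n})$ in (ii). Treat each anchor as a new point, and write $(t)_+=\max\{t,0\}$. The algorithm solves the following linear program.
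\begin{quote}
\emph{Find a metric $\delta$ on $X\sqcup\calA$ such that, for every $A\in\calA$,
\[
\sum_{x\in X}\bigl(|\delta(x,A)-g_A(x)|-12\,r(A)\bigr)_+\le24\Lambda\,r(A).
\]
Return the restriction of $\delta$ to $X$.}
\end{quote}
Its size is polynomial in $n+|\calA|$. It is feasible by Lemma~\ref{lem:budget}: use $d$ and place each $A$ at $c_A$.

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Write $\rho=\rho_k$. Fix $z\in X$ and an anchor $A$ serving it, with $r=r(A)$ and $c=c_A$. Define
\[
\eta_z(x)=24\,b_A(x)\,r+\bigl(|\delta(x,A)-g_A(x)|-12r\bigr)_+.
\]
Then $|\delta(x,A)-d(x,c)|\le24r+\eta_z(x)$ for all $x$. The triangle inequalities for $\delta$ and $d$ give
\[
|\delta(u,v)-d(u,v)|\le\delta(u,A)+|\delta(v,A)-d(v,c)|+d(u,c).
\]
Since $r$ and $d(z,c)$ are $O(\rho(z))$, we obtain for all $u,v,z$
\begin{equation}\label{eq:local}
|\delta(u,v)-d(u,v)|\le2d(u,z)+O(\rho(z))+\eta_z(u)+\eta_z(v),
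\end{equation}
where
\begin{equation}\label{eq:mass}
\sum_x\eta_z(x)\le48\Lambda r=O(\log n)\,\rho(z).
\end{equation}
Taking $z=u$, and then exchanging $u$ and $v$, proves the bound for individual pairs.

\textbf{Choosing representatives.} We use a standard greedy net, like the density nets of~\cite{CDG}. Scan the points in increasing order of $\rho$. Add $z$ to a set $N$ if $N$ has no point within $2\rho(z)$ of it. Every $u$ then has a representative $z(u)\in N$ with $\rho(z(u))\le\rho(u)$ and $d(u,z(u))\le2\rho(u)$.

The balls $B_z=B(z,\rho(z))$, $z\in N$, are disjoint and contain at least $k$ points each. Every $v\in B_z$ has $\rho(v)\ge\rho(z)/2$. Otherwise $z(v)$ would precede $z$ and lie within $\rho(z)+2\rho(v)<2\rho(z)$ of it. Therefore
\begin{equation}\label{eq:net}
k\sum_{z\in N}\rho(z)\le2\sum_{v\in X}\rho(v).
\end{equation}
Set $\err(u)=C\rho(u)+\eta_{z(u)}(u)$ for a large constant $C$. Since $k\ge\ln n$, \eqref{eq:mass} and \eqref{eq:net} give
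\[
\sum_u\err(u)\le C\sum_u\rho(u)+O(\log n)\sum_{z\in N}\rho(z)=O(1)\sum_u\rho(u).
\]

\textbf{Bounding the error of a pair.} For each $z$, fewer than $k/2$ points $x$ have $\eta_z(x)>\frac2k\sum_y\eta_z(y)$, and this threshold is $O(\rho(z))$. So, given $u$ and $v$, there is a point $v'\in B_{z(v)}$ with
\[
\eta_{z(u)}(v')=O(\rho(u)),\qquad\eta_{z(v)}(v')=O(\rho(v)),\qquad d(v,v')\le3\rho(v).
\]
Apply \eqref{eq:local} to $(u,v')$ with $z=z(u)$, and to $(v,v')$ with $z=z(v)$. This gives
\[
|\delta(u,v')-d(u,v')|\le O(\rho(u))+\eta_{z(u)}(u),\qquad
\delta(v,v')\le O(\rho(v))+\eta_{z(v)}(v).
\]
Finally,
\[
|\delta(u,v)-d(u,v)|\le|\delta(u,v')-d(u,v')|+\delta(v,v')+d(v,v')\le\err(u)+\err(v).\qedhere
\]
\end{proof}

\subsection{Applications.}

\begin{proof}[Proof of Corollary~\ref{cor:apps}]
In each model we have a metric $\delta$ satisfying \eqref{eq:avg}; for one-sided corruptions take $\delta=d^+$. Let $\mathcal E=\sum_u\err(u)$.

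(a) Some tour has true length at most $2\MST(X)$. The radius $\rho_k(u)$ is at most the length of the $k-1$ tour edges following $u$, so $\mathcal E=O(k)\MST(X)$. The lengths of any tour under $d$ and $\delta$ differ by at most $2\mathcal E$. Shortcut an Euler tour of a minimum spanning tree of $\delta$. The result has $\delta$-length at most $2(2\MST(X)+2\mathcal E)$, and so true length at most $4\MST(X)+6\mathcal E$. Deleting one edge leaves a spanning tree.

(b) The median cost of a partition $\calP$ is $\sum_{P\in\calP}\min_{z\in P}\sum_{u\in P}d(u,z)$. By the triangle inequality and averaging over $z$, it lies between $\Phi_d(\calP)$ and $2\Phi_d(\calP)$, where
\[
\Phi_d(\calP)=\sum_{P\in\calP}\frac1{|P|}\sum_{\{u,v\}\subseteq P}d(u,v).
\]
The same holds for $\delta$, and $|\Phi_d(\calP)-\Phi_\delta(\calP)|\le\mathcal E$ for every $\calP$. So a $\beta$-approximate partition for $\delta$ has true cost at most $4\beta(\OPT+\mathcal E)+2\mathcal E$.

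Consider an optimal cluster of size at least $2k$, with center $z$ and mean distance $a$ to $z$. At least $k$ of its points lie within $2a$ of $z$, so its members satisfy $\rho_k(u)\le d(u,z)+2a$. Summing gives $\sum_u\rho_k(u)\le3\OPT$, and hence $\mathcal E=O(\OPT)$.

(c) Return the point $v\ne u$ that minimizes $d^+(u,v)$. Then $d(u,v)\le d^+(u,v)\le(1+\alpha)\rho_k(u)$.
\end{proof}

\section{Finding Anchors in Polynomial Time.}\label{sec:efficient}

\subsection{Arbitrary Metrics.}

\begin{proof}[Proof of Lemma~\ref{lem:cover}(ii)]
Let $\kappa=\lceil k/2\rceil$. For each value $r$ occurring in $\dhat$, including zero, set $R=X$ and repeat the following while $|R|\ge\kappa$.
\begin{enumerate}
\item Among symmetric matrices $M$ indexed by $R$ that satisfy
\[
M\succeq0,\qquad\tr M=1,\qquad0\le M_{xy}\le M_{xx},\qquad\sum_yM_{xy}\le\kappa M_{xx}\quad\text{for all }x,
\]
find one that maximizes $\sum_{(x,y):\,\dhat(x,y)\le r}M_{xy}$ up to additive error $1$.
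\item For each $z\in R$, sort the points $y\in R$ by decreasing $M_{zy}$ and cut the list into blocks of length $\lceil s/\eps\rceil$, the last possibly shorter. Every $s$-subset of a block is a \emph{candidate}.
\item A candidate $A$ \emph{claims} the points $x\in R$ with $g_A(x)\le26r$. If some candidate of width at most $2r$ claims at least $\eps k$ points, add it to $\calA$ and delete those points from $R$. Otherwise move on to the next $r$.
\end{enumerate}
Within the hyperplane $\tr M=1$, the feasible region contains a ball of inverse polynomial radius around $(I+(J-I)/(2n))/|R|$. So the ellipsoid method performs step 1 in polynomial time~\cite{GLS}. There are polynomially many candidates, and each $r$ contributes at most $n/(\eps k)$ anchors.

Fix $u$, write $\rho=\rho_k(u)$, and let $U$ consist of $k$ points of $B(u,\rho)$. Let $r$ be the largest value in $\dhat$ that is at most $2\rho$. Every pair in $U$ whose distance was not increased has $\dhat\le r$.

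\textbf{The loop continues while $|U\cap R|\ge\kappa$.} Let $\chi$ be the indicator vector of $\kappa$ points of $U\cap R$. The matrix $\chi\chi^{\mathsf T}/\kappa$ is feasible. Its value is $\kappa$ in the decrease-only model, and at least $(1-p)\kappa-C_1\sqrt n$ in the general model by Lemma~\ref{lem:random}(c). In both cases it is at least $(p+6\eps)\kappa-C_1\sqrt n$. On the other hand, the weight that $M$ puts on corrupted pairs is at most
\[
p\sum_{x,y}M_{xy}+\|S-pJ\|\tr M\le p\kappa+C_1\sqrt n.
\]
So the pairs at true distance at most $r$ carry weight at least $6\eps\kappa-2C_1\sqrt n-1\ge5\eps\kappa$, if $C_2$ is large. By averaging, there is a point $z$ with $M_{zz}>0$ for which the weights $w_y=M_{zy}/M_{zz}$ satisfy
\[
0\le w_y\le1,\qquad\sum_{y\in R}w_y\le\kappa,\qquad\sum_{y\in R\cap B(z,r)}w_y\ge5\eps\kappa.
\]

Suppose that every block for $z$ has fewer than $s$ points in $B(z,r)$. The first block then contributes at most $s$ to the last sum. Each later block contributes at most $\eps$ times the total weight of the preceding block. The sum is then at most $s+\eps\kappa<5\eps\kappa$, a contradiction.

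Hence some candidate $A$ lies in $B(z,r)$. It has $r(A)\le2r$ and $B(z,r)\subseteq B(c_A,2r)$. By Lemma~\ref{lem:budget}, it claims every $x\in R\cap B(z,r)$ with $b_A(x)=0$. There are at least $5\eps\kappa-\Lambda\ge\eps k$ such points, so step 3 succeeds.

\textbf{Some anchor serves $u$.} It follows that more than $k/2$ points of $U$ are deleted at scale $r$. The anchors added at this scale have total budget $\sum_A\sum_xb_A(x)\le\Lambda n/(\eps k)$. So some $x\in U$ is deleted by an anchor $A$ with $b_A(x)\le2\Lambda n/(\eps k^2)$. This anchor has $r(A)\le2r\le4\rho$, and
\[
d(u,c_A)\le\rho+26r+\bigl(12+24b_A(x)\bigr)2r=O(1+\Lambda n/k^2)\,\rho.\qedhere
\]
\end{proof}

\subsection{Doubling Metrics.}

\begin{proof}[Proof of Lemma~\ref{lem:cover}(iii)]
By assumption, there is a known constant $q$ such that every ball of radius $42r$ is covered by $q$ sets of diameter at most $r$. Put $k=qs+(q+2)h$. For successively halved scales $r$, we build a family $\calA_r$ with the following property.
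\begin{quote}
$(\ast)$ The family $\calA_r$ has at most $n$ anchors, each of width at most $r$. Every set $U$ of $k$ points with $\diam(U)\le r$ lies in $B(c_A,16r)$ for some $A\in\calA_r$.
\end{quote}
The first scale $r_0$ is the largest entry of $\dhat$, and $\calA_{r_0}$ consists of one arbitrary anchor $A_0$. Every point outside $E_{A_0}$ is within $3r_0$ of its center, so $(\ast)$ holds.

\textbf{From scale $2r$ to scale $r$.} For each $P\in\calA_{2r}$ separately, start with $R=\{x:f_P(x)\le36r\}$. Then
\[
B(c_P,32r)\setminus E_P\subseteq R\subseteq B(c_P,40r)\cup E_P.
\]
While $|R|\ge qs+h$, take any $qs+h$ points of $R$. They include $s$ points of diameter at most $r$, so exhaustive search finds an anchor $A\subseteq R$ with $r(A)\le r$ in polynomial time. Record $A$ and delete $\{x:f_A(x)\le5r\}$ from $R$.

This deletes all of $B(c_A,3r)\setminus E_A$. Every recorded anchor has at least $s-2h>h$ points within $2r$ of its center. Hence the centers recorded for $P$ lie in $B(c_P,42r)$ and are more than $r$ apart. The loop therefore runs at most $q$ times.

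Now let $U$ be as in $(\ast)$, and take $P$ with $U\subseteq B(c_P,32r)$. More than $k-h-(qs+h)=qh$ points of $U$ are deleted in the loop for $P$. So some $x\in U$ is deleted by an anchor $A$ with $x\notin E_A$. Then $d(x,c_A)\le7r$ and $U\subseteq B(c_A,8r)$.

\textbf{Pruning.} Scan all recorded anchors. Discard $A'$ if some anchor $A$ already kept satisfies $f_A(x)\le4r$ for at least $s-3h$ points $x\in A'$. Since $s-3h>3h$, one of these points lies in $B(c_{A'},2r)\setminus E_A$, and so $d(c_A,c_{A'})\le8r$. By Lemma~\ref{lem:anchor}, $A'$ is always discarded if it has the same center as a kept anchor. The kept anchors thus number at most $n$ and satisfy $(\ast)$.

\textbf{The cover.} Stop when $16r$ is smaller than every positive entry of $\dhat$, and output all the families. The number of scales is polynomial in the input length. Fix $u$, write $\rho=\rho_k(u)$, and let $U\ni u$ consist of $k$ points of $B(u,\rho)$.

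If $\diam(U)\ge r_0$, then $r_0\le2\rho$ and $A_0$ serves $u$. Otherwise, let $r$ be the smallest scale with $r\ge\diam(U)$, and take $A$ from $(\ast)$. If $r$ is not the last scale, then $r\le4\rho$ and $A$ serves $u$. If it is the last, then $r(A)=0$, since widths are entries of $\dhat$. For $x\in U\setminus E_A$, the number $d(x,c_A)=f_A(x)$ is an entry of $\dhat$ that is at most $16r$, so it is also zero. Again $A$ serves $u$.
\end{proof}

\section{Lower Bounds.}\label{sec:lower}

\paragraph{General model.} We construct a random instance in which the location of one point is independent of everything observed.

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Let $W=\lceil4/p\rceil$. Let $m=\Theta(\log n)$ be the largest integer with $p^{2m+1}\ge n^{-\gamma/2}$. Put
\[
a_j=p^{2j}/Z\quad(0\le j\le m),\qquad a_j'=p^{2j+1}/Z\quad(1\le j\le m),\qquad a_{m+1}=0,
\]
where $Z$ is chosen so that $a_0+2\sum_{j=1}^m(a_j+a_j')=1$. Since $p<1/2$, we have $Z\le2$.

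Fix a point $u$ and draw a uniform sign $\sigma$. We describe the case $\sigma=+$. The case $\sigma=-$ is its mirror image, with all layers and votes negated.

\textbf{The metric.} The point $u$ has layer $\ell_u=m$. Every other point $x$ independently receives a layer $\ell_x\in\{-m,\dots,m\}$. The probability of a layer is the sum of the two probabilities in its row of the table below, where $1\le j\le m$.
\begin{center}
\begin{tabular}{@{}ccccc@{}}
\toprule
&\multicolumn{2}{c}{not turned}&\multicolumn{2}{c}{turned}\\
$\ell_x$&$(\tau_x,v_x)$&probability&$(\tau_x,v_x)$&probability\\
\midrule
$j$&$(j,+)$&$a_j$&$(j,-)$&$a_j'$\\
$0$&$(0,+)$&$a_0$&$(-1,-)$&$a_1$\\
$-j$&$(-j,+)$&$a_j'$&$(-j-1,-)$&$a_{j+1}$\\
\bottomrule
\end{tabular}
\end{center}
For $x\ne y$ let $d(x,y)=|\ell_x-\ell_y|+\xi_{xy}$. Here $\xi_{ux}=W$, and the other $\xi_{xy}$ are independent and uniform on $\{W,\dots,2W-1\}$. This is a metric, because every $\xi_{xy}$ lies in $[W,2W]$.

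Each layer has probability at least $n^{-\gamma/2}/2$. By a Chernoff bound, with probability $1-o(1)$ every layer contains at least $k$ points other than $u$. Call the metric \emph{good} in this case. In a good metric, all points have $\rho_k\le2W$.

\textbf{The pairs containing $u$.} The adversary independently \emph{turns} some points, which determines an apparent layer $\tau_x$ and a vote $v_x$ with the joint law in the table. In each row, the second probability is at most $p$ times the first. So, by tossing extra coins, the adversary can realize this law while turning only points $x$ with $\{u,x\}\in S$. It reports
\[
\dhat(u,x)=W+|v_xm-\tau_x|.
\]
This is legal, since it equals $d(u,x)$ whenever $x$ is not turned.

Consider either of the apparent layers $\pm j$ with $j\ge1$. By the table, a point lands there with a vote of the same sign with probability $a_j$, and with the opposite vote with probability $a_j'$. When $\tau_x=0$, the vote does not affect $\dhat(u,x)$. Thus the law of the independent pairs $(\tau_x,\dhat(u,x))$ is the same for both values of $\sigma$.

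\textbf{The other pairs.} Condition on $\sigma$ and on all layers, apparent layers, and votes. We always have $|\tau_x-\ell_x|\le1$. So for distinct $x,y\ne u$, the distance $d(x,y)$ is uniform on a set $F$ of $W$ integers contained in
\[
F'=|\tau_x-\tau_y|+\{W-2,\dots,2W+1\}.
\]
If the pair is corrupted, the adversary independently reports $t\in F'$ with probability
\[
\frac1p\left(\frac1{W+4}-\frac{1-p}W\,\mathbf 1[t\in F]\right).
\]
These numbers are nonnegative since $pW\ge4$, and they sum to one. The values $\dhat(x,y)$ are now independent, and each is uniform on its set $F'$, which depends only on $\tau$. We conclude that $(\tau,\dhat)$ is independent of $\sigma$.

\textbf{The error.} Given $\tau$ and the algorithm's output, $\sigma$ is still uniform. Let $x$ be the first point with $\tau_x=m$; one exists whenever the metric is good. If $\sigma=+$, then $d(u,x)=W$. If $\sigma=-$, then $d(u,x)\ge W+2m-1$. So with probability at least $1/2-o(1)$, the metric is good and the estimate of $d(u,x)$ is off by at least $m-1/2$.

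For the second statement, let $y$ be the point named for $u$. With probability at least $1/2$ we have $\sigma\tau_y\le0$, and then $d(u,y)\ge m$.

In either case, averaging yields a fixed choice of $(\sigma,\ell,\xi)$ whose metric is good and on which the algorithm fails with probability at least $1/3$. Divide all distances by $W$.
\end{proof}

\paragraph{Resolution and running time.} The remaining bounds need only the ability to decrease distances.

\begin{proof}[Proof of Theorem~\ref{thm:res}]
(a) Fix an instance and a point $u$. Define $d'(u,x)=\max\{d(u,x),\rho_{k_0}(u)\}$ for $x\ne u$, and let $d'=d$ on all other pairs. This is a metric, because on $X\setminus\{u\}$ the function $d'(u,\cdot)$ is $1$-Lipschitz and at least $d(u,\cdot)$. It differs from $d$ on fewer than $k_0$ pairs. All of these pairs are corrupted with probability at least $p^{k_0}\ge1/n$.

On that event, an adversary for $d'$ can redraw the marks of these pairs and report what the given adversary would report for $d$. This is legal in the decrease-only model too, since $d\le d'$. So every outcome has probability under $d'$ at least $1/n$ times its probability under $d$. Under $d$, the probability that some estimate for a pair $\{u,x\}$ is below $d'(u,x)$ is therefore at most $n\cdot n^{-3}$. Take a union bound over $u$.

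(b) Let $U$ be a uniformly random set of $k$ points. Let $d$ be $0$ inside $U$ and $1$ on all other pairs, and let the adversary report $0$ on every corrupted pair. The zero entries of $\dhat$ form $G(n,p)$ with a clique planted on $U$. Since $\rho_k=0$ on $U$, a successful algorithm is exact on every pair that meets $U$. For each point, list the set of points at estimated distance zero from it. Then $U$ is one of the $n$ listed sets, and checking them finds a $k$-clique.

The guarantee weakens as $k$ grows, so it remains to rule out $k=k_0$. Given $U$, the probability of any graph is at most $p^{-\binom k2}\le n^{(k-1)/2}$ times its probability under $G(n,p)$. So a list of $n$ sets computed from the graph contains $U$ with probability at most
\[
n\cdot n^{(k-1)/2}\Big/\binom nk\le k^k\,n^{-(k-1)/2}=o(1).\qedhere
\]
\end{proof}

\end{document}
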